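# A primal-dual rescaling algorithm for absolute value equations with singular values above one: exact solution in $O(n^{5/4}\log(n/\gamma))$ Newton systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the absolute value equation $Ay-|y|=b$ when the smallest singular value $\sigma$ of $A$ exceeds $1$ and a positive number $\gamma\le\min\{\frac12,\frac{\sigma^2-1}{\sigma^2+1}\}$ is given. The standard interior-point bound is $O(\sqrt n)$ Newton systems per digit of accuracy. We give a deterministic algorithm that reaches relative error $\varepsilon$ within $O(\sqrt n\log\frac{n}{\gamma\varepsilon})$ Newton systems and finds the exact solution within $O(n^{5/4}\log\frac n\gamma)$, for every real $b$. If the solution has $K\ge1$ nonzero entries, the second bound improves to $O(K\min\{K,n^{1/4}\}\log\frac n\gamma)$. If each system may have $n$ right-hand sides, $O(K\log\frac n\gamma)$ systems suffice. No starting point is required. All bounds count linear systems solved in exact real arithmetic.

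**Key Words:** Absolute value equation, primal-dual interior-point method, rescaling, multiplicative weights, finite termination.

**Contents**

1. Introduction
2. Preliminaries and problem setting
3. Solving AVE via the rescaling algorithm
4. Analysis of the algorithm
5. Examples
6. Conclusion

## 1. Introduction

Given $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the absolute value equation (AVE) asks for $y\in\mathbb R^n$ with

$$Ay-|y|=b. \tag{1.1}$$

*Mangasarian and Meyer* [12] showed that (1.1) has a unique solution $y^*$ when all singular values of $A$ exceed $1$. It is then equivalent to a monotone linear complementarity problem (LCP), so interior-point methods apply; see *Achache and Hazzam* [1]. Each iteration solves a *Newton system*, by which we mean a linear system with matrix $A-D$, where $D$ is diagonal with entries in $[-1,1]$.

Starting from a given well-centred feasible point, *Chalekh and Djeffal* [3] reach duality gap $\varepsilon$ in $O(\sqrt n\log n\log\frac n\varepsilon)$ iterations with large updates and in $O(\sqrt n\log\frac n\varepsilon)$ with small updates. For monotone LCPs the second order goes back to *Kojima et al.* [9], and *Ai and Zhang* [2] attained it with large updates. The recent bound of *Ma et al.* [11] for sufficient matrices also has this order in the monotone case.

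These bounds grow without limit as $\varepsilon\to0$. The usual remedy is to identify variables from an approximate solution and fix them, as in *Tardos* [13] and *Dadush et al.* [8]. Interior-point methods whose iteration count is independent of the right-hand side were given by *Vavasis and Ye* [14] for linear programs and by *Ye* [15] for Markov decision problems. For (1.1), *Chen and Xia* [4] study exact methods that change one sign at a time.

Let $\gamma$ measure the gap between the singular values of $A$ and $1$, as in Assumption 1 below. Combining variable fixing with an interior-point method solves (1.1) exactly with $O(n^{3/2}\log\frac n\gamma)$ Newton systems, since each run may reveal only one sign. We know of no smaller bound with logarithmic dependence on $\gamma$. Fixed-point iteration gives bounds proportional to $1/\gamma$, so the case of interest is small $\gamma$, for instance $\gamma=1/n$.

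Our objective is to lower this exponent. We show that if only $k$ entries of the solution are significant at the current scale, then $O(k^2\log\frac n\gamma)$ Newton systems resolve that scale. Hence a scale is expensive only when it accounts for many signs. Under Assumption 1, this gives relative error $\varepsilon\in[0,1)$ after

$$O\Big(\min\Big\{\sqrt n\,\log\frac n{\gamma\varepsilon},\ \ n^{5/4}\log\frac n\gamma\Big\}\Big)$$

Newton systems, and fewer when $y^*$ is sparse (Theorem 4.1). With $n$ right-hand sides per system, $n^{5/4}$ can be replaced by $n$ (Theorem 4.2). The gain concerns high accuracy, exact solution and sparse solutions. For a dense solution at moderate accuracy the order $\sqrt n$ is unchanged.

Besides variable fixing, we use three earlier ideas. Making progress by rescaling coordinates comes from *Chubanov* [6]. Comparing the weights on a small unknown set with the total weight is the argument of *Clarkson* [7]. Paying for the large coordinates of a least-squares solution by a separate potential is in the spirit of *Christiano et al.* [5].

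Section 2 sets up the complementarity form. Section 3 describes the algorithm and Section 4 analyses it. Section 5 gives two applications, and Section 6 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm, $e$ is the all-one vector, and $u_U$ is the restriction of $u$ to an index set $U$. Products, quotients and scalar functions of vectors act entrywise. We put $\operatorname{sgn}0=1$ and $\operatorname{clip}_c(u)=\max\{-c,\min\{u,c\}\}$. Scalar operations, including square roots, logarithms and exponentials, are exact.

## 2. Preliminaries and problem setting

**Assumption 1.** *The smallest singular value $\sigma$ of $A$ exceeds $1$, and a number $\gamma$ is given with*

$$0<\gamma\le\min\Big\{\frac12,\ \frac{\sigma^2-1}{\sigma^2+1}\Big\}.$$

We assume $b\ne0$, since otherwise $y^*=0$, and write

$$Q=\frac{8n}{\gamma},\qquad \ell=\log Q,\qquad x^*=\max(-y^*,0),\qquad s^*=\max(y^*,0).$$

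Thus $\ell=\Theta(\log\frac n\gamma)$.

**Definition 2.1.** A partition $(P,N,U)$ of $\{1,\dots,n\}$ is *correct* if $y^*_P\ge0$ and $y^*_N\le0$. Its affine space is

$$\mathscr F=\{(x,s)\in\mathbb R^{2n}:\ A(s-x)-(s+x)=b,\ \ x_P=0,\ \ s_N=0\}.$$

The set $U$ holds the indices whose signs are undecided. No nonnegativity is imposed in $\mathscr F$. For a correct partition, $(x^*,s^*)\in\mathscr F$. With each point of $\mathscr F$ we associate $y=s-x$. All partitions considered below are correct.

**Proposition 2.1.** *The difference $\Delta=(\Delta x,\Delta s)$ of any two points of $\mathscr F$ satisfies*

$$2\sum_{i\in U}\Delta x_i\Delta s_i\ge\gamma\|\Delta\|^2. \tag{2.1}$$

**Proof:** Put $\Delta y=\Delta s-\Delta x$ and $\Delta z=\Delta s+\Delta x=A\Delta y$. Since $\|\Delta z\|\ge\sigma\|\Delta y\|$,

$$4\Delta x^T\Delta s=\|\Delta z\|^2-\|\Delta y\|^2\ge\gamma(\|\Delta z\|^2+\|\Delta y\|^2)=2\gamma\|\Delta\|^2.$$

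The products $\Delta x_i\Delta s_i$ vanish outside $U$. □

**Corollary 2.1.** *Let $p,p',f\in\mathbb R^U$ with $p,p'\ge0$ and $p+p'>0$. Exactly one point of $\mathscr F$ satisfies $px_U+p's_U=f$. It is found by solving one Newton system.*

**Proof:** There are $2n$ equations in $2n$ unknowns. A solution of the homogeneous system has $\Delta x_i\Delta s_i\le0$ on $U$, so it is zero by (2.1). With $z=s+x$, the equations read $Ay-z=b$, $z_P=y_P$, $z_N=-y_N$ and

$$z_U=\frac{p-p'}{p+p'}\,y_U+\frac{2f}{p+p'}.$$

Eliminating $z$ gives a Newton system. □

## 3. Solving AVE via the rescaling algorithm

### 3.1. New search directions

For $a,f\in\mathbb R^U$, take the point of $\mathscr F$ with

$$\exp(-a)s_U+\exp(a)x_U=f, \tag{3.1}$$

and define the affine map

$$T_a(f)=\exp(-a)s_U-\exp(a)x_U.$$

The *scaled solution* is

$$\hat y=y^*_U\exp(-\xi a),\qquad\text{where }\ \xi=\operatorname{sgn}y^*_U.$$

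It is used only in the analysis. Moving $a_i$ in the direction of the true sign $\xi_i$ makes $|\hat y_i|$ smaller. In particular,

$$\operatorname{sgn}(a_i)\,y_i^*<0\quad\Longrightarrow\quad|y_i^*|\le|\hat y_i|. \tag{3.2}$$

**Lemma 3.1.** *If $f\ne f'$, then $\|T_a(f)-T_a(f')\|<\|f-f'\|$. Moreover, for every $f$,*

$$\|T_a(f)-\hat y\|\le\big\|f-|\hat y|\big\|. \tag{3.3}$$

**Proof:** For the two corresponding points of $\mathscr F$,

$$\|f-f'\|^2-\|T_a(f)-T_a(f')\|^2=4\sum_{i\in U}\Delta x_i\Delta s_i,$$

which is positive by (2.1). The point $(x^*,s^*)$ shows that $T_a(|\hat y|)=\hat y$, and (3.3) follows. □

Suppose that $y^*_U\ne0$, and let $t\in\mathbb R^U$ be a positive weight vector. Compute

$$d=T_a(0),\qquad c=T_a(t)-d.$$

Lemma 3.1 gives $\|c\|<\|t\|$. It also gives $\|d-\hat y\|<\|\hat y\|$, so $d\ne0$. Hence the quadratic equation $\|d+hc\|^2=h^2\|t\|^2$ has exactly one positive root $h$. The search direction is

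$$g=\frac{d+hc}{h\,t}. \tag{3.4}$$

With $f=ht$, equation (3.1) is the primal-dual affine-scaling Newton equation at the positive, possibly infeasible, pair $(ht\exp(-a),\,ht\exp(a))$. Our choice of $h$ makes the full Newton step end at a point with $x^Ts=0$.

**Lemma 3.2.** *The direction (3.4) satisfies*

$$\|tg\|=\|t\|,\qquad\sum_{i\in U}t_i|\hat y_i|\,\xi_ig_i\ \ge\ \sum_{i\in U}t_i|\hat y_i|.$$

**Proof:** The equality restates the equation for $h$. For the inequality, square (3.3) with $f=ht$ and $T_a(f)=htg$. The quadratic terms cancel, leaving $(tg)^T\hat y\ge t^T|\hat y|$. □

### 3.2. Proximity measure

For $(x,s)\in\mathscr F$ we use the computable quantity

$$\delta(x,s)=\frac4\gamma\,\|\min(x_U,s_U)\|.$$

The next lemma is a residual error bound of a standard type; compare [16].

**Lemma 3.3.** *Let $(x,s)\in\mathscr F$ and $\Delta=(x-x^*,s-s^*)$. Then*

$$\|y-y^*\|\le\sqrt2\,\|\Delta\|\le\delta(x,s)\le\frac4\gamma\|\Delta\|.$$

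**Proof:** The first inequality is immediate. Put $r=\min(x_U,s_U)$. For $i\in U$, both $(x_i-r_i,s_i-r_i)$ and $(x_i^*,s_i^*)$ are nonnegative complementary pairs. Hence $(\Delta x_i-r_i)(\Delta s_i-r_i)\le0$, and so $\Delta x_i\Delta s_i\le r_i(\Delta x_i+\Delta s_i)$. By (2.1),

$$\gamma\|\Delta\|^2\le2\sqrt2\,\|r\|\,\|\Delta\|,$$

which gives the second inequality. The third follows from $|r_i|\le\max\{|\Delta x_i|,|\Delta s_i|\}$. □

**Lemma 3.4.** *Let $(x,s)$ be the point of $\mathscr F$ with $x_U+s_U=0$, and let $R=\delta(x,s)$. Then*

$$\|y^*_U\|\le R\le\frac4\gamma\|y^*_U\|.$$

**Proof:** We have $\|y^*_U\|=\|(\Delta x+\Delta s)_U\|\le\sqrt2\|\Delta\|\le R$. Next, $\min(x_U,s_U)=-|y_U|/2$, so $R=2\|y_U\|/\gamma$. Finally $y_U=T_0(0)$, and (3.3) gives $\|y_U\|\le2\|y^*_U\|$. □

A sign vector $\tau\in\{-1,1\}^U$ determines a point of $\mathscr F$: impose $x_i=0$ where $\tau_i=1$, and $s_i=0$ where $\tau_i=-1$. Let $\delta(\tau)$ be the proximity of this point. With $R$ as in Lemma 3.4, we say that $\tau$ is *accepted* if

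$$\delta(\tau)\le Q^{-2}R.$$

This test costs one Newton system.

**Lemma 3.5.** *Let $\omega(\tau)$ be the norm of the restriction of $y^*$ to $\{i\in U:\tau_iy_i^*<0\}$. If $\omega(\tau)\le Q^{-4}R$, then $\tau$ is accepted.*

**Proof:** Let $\Delta$ be the difference between the point of $\tau$ and $(x^*,s^*)$. If $\tau_iy_i^*\ge0$, one of $\Delta x_i,\Delta s_i$ is zero. Otherwise one of them has absolute value $|y_i^*|$. Thus (2.1) gives $\gamma\|\Delta\|^2\le2\omega(\tau)\|\Delta\|$. By Lemma 3.3, $\delta(\tau)\le8\omega(\tau)/\gamma^2\le Q^2\omega(\tau)$. □

### 3.3. Generic algorithm

The inner procedure takes a guess $k$ for the number of significant entries of $y_U^*$.

> **Procedure 1** (integer parameter $1\le k\le n$)
>
> Set $\alpha=1/(36k)$, $a=0$ and $t=e$. Repeat the following at most $\lceil\ell/\alpha^2\rceil$ times.
>
> 1. Compute $g$ from (3.4), and put $v=\operatorname{clip}_1(\alpha g)$.
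> 2. Update $a\leftarrow\operatorname{clip}_{9\ell}(a+v)$ and $t\leftarrow t\sqrt{e+v^2}$.
> 3. If $\operatorname{sgn}a$ is accepted, return it.

> **Algorithm 1**
>
> **Input:** $A$, $b$, $\gamma$ and an accuracy $\varepsilon\in[0,1)$.
>
> Start with $P=N=\varnothing$ and $U=\{1,\dots,n\}$, and repeat the following.
>
> 1. Compute the point and the number $R$ of Lemma 3.4. Let $R_1$ denote the first value of $R$. If $R\le\varepsilon\gamma R_1/4$, return $y=s-x$.
> 2. Run Procedure 1 for $k=1,2,4,\dots$ with $k\le n^{1/4}$, until it returns a sign vector $\tau$.
> 3. If no vector was returned, compute an accepted $\tau$ by path following, as in Lemma 4.3.
> 4. Let $y$ be associated with the point of $\tau$. Move $i\in U$ to $P$ if $y_i>\delta(\tau)$, and to $N$ if $y_i<-\delta(\tau)$.

By Lemma 3.3, step 4 keeps the partition correct. A pass through all four steps is called a *stage*. In every stage $R>0$, so $y^*_U\ne0$ and the direction (3.4) is defined.

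### 3.4. A variant with several right-hand sides

A *block Newton system* is a Newton system with at most $n$ right-hand sides. Gaussian elimination solves it in $O(n^3)$ operations, the same order as for one right-hand side. Such systems let us examine every coordinate separately and simultaneously.

> **Procedure 2** (integer parameter $k\ge1$)
>
> Set $\lambda=2^{-14}/k$, $a=0$ and $\rho=R$. Repeat the following $\lceil4\log_2Q\rceil$ times.
>
> 1. Put $\beta=2\sqrt\lambda\,\rho$. For $i\in U$ and $u\in\mathbb R^U$, let $\psi^i(u)$ be the vector $|u|$ with its $i$-th entry replaced by $\max\{|u_i|,\beta\}$. Define $\Phi^i(u)=T_a((1-\lambda)\psi^i(u))$.
> 2. For each $i\in U$, start from $u^0=0$ and perform $8/\lambda$ steps of
> $$u^{m+1}=\frac{m+1}{m+2}\,\Phi^i(u^m). \tag{3.5}$$
> Let $\tau_i$ be the sign of the $i$-th entry of the last iterate.
> 3. Update $a\leftarrow a+\tau\log4$ and $\rho\leftarrow\rho/2$.
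>
> At the end, return $\operatorname{sgn}a$ if it is accepted.

The $|U|$ sequences (3.5) share one matrix, so a single block Newton system advances all of them by one step.

**Algorithm 2** is Algorithm 1 with step 2 replaced by runs of Procedure 2 for $k=1,2,4,\dots$ with $k\le\sqrt n$.

## 4. Analysis of the algorithm

In Sections 4.1–4.3 we fix one stage. Dividing $b$ by $R$, we may assume $R=1$, so that $\|y^*_U\|\le1$. The *significant indices* of the stage are

$$S=\{i\in U:\ |y_i^*|>Q^{-16}R\}.$$

The algorithm does not know $S$. By Lemma 3.4,

$$\max_{i\in U}|y_i^*|\ge\frac{\gamma R}{4\sqrt n}>\frac RQ, \tag{4.1}$$

so $S$ is not empty.

### 4.1. Growth of the weights

**Lemma 4.1.** *Throughout Procedure 1, $t\ge e$ and $\|t\|\le Q$. For each $i\in U$, the sum of $v_i^2$ over all iterations is at most $3\ell$.*

**Proof:** The weights never decrease. Since $|v|\le\alpha|g|$, Lemma 3.2 shows that the updated weights satisfy

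$$\|t^+\|^2=\|t\|^2+\|tv\|^2\le(1+\alpha^2)\|t\|^2.$$

After at most $\lceil\ell/\alpha^2\rceil$ iterations, therefore,

$$\|t\|^2\le n\exp(\ell+\alpha^2)\le2nQ\le Q^2.$$

For fixed $i$, the sum of $\log(1+v_i^2)$ over the iterations equals the final value of $\log t_i^2$, which is at most $2\ell$. As $|v_i|\le1$, we have $\log(1+v_i^2)\ge v_i^2\log2$. The claim follows from $2/\log2<3$. □

### 4.2. Decrease of $\Psi$

Progress is measured on the significant indices only:

$$\Psi=\sum_{i\in S}\Psi_i,\qquad\Psi_i=t_i|\hat y_i|.$$

**Lemma 4.2.** *Consider an iteration of Procedure 1 that starts with $\Psi>Q^{-5}$, and put $V=\sum_{i\in S}v_i^2$. Then*

$$\Psi^+\le\Big(1-\frac\alpha2+4V\Big)\Psi.$$

**Proof:** We have $\xi_ia_i^+\ge\min\{\xi_i(a_i+v_i),9\ell\}$. Consequently

$$\Psi^+\le\widetilde\Psi+Q^{-9}\sum_{i\in S}t_i^+|y_i^*|\le\widetilde\Psi+Q^{-8},
\qquad
\widetilde\Psi:=\sum_{i\in S}\Psi_i\sqrt{1+v_i^2}\,\exp(-\xi_iv_i), \tag{4.2}$$

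where we used $\|t^+\|\le Q$ and $\|y_U^*\|\le1$. We claim that

$$\widetilde\Psi\le(1-\alpha+4V)\Psi+\frac\alpha8Q^{-5}. \tag{4.3}$$

Suppose first that $|\alpha g_i|>1$ for some $i\in S$. Then $V\ge1$. Each factor $\sqrt{1+v_j^2}\exp(-\xi_jv_j)$ is at most $\sqrt2\exp(1)<4$. Hence $\widetilde\Psi\le4\Psi$, and (4.3) holds.

Otherwise $v_i=\alpha g_i$ for all $i\in S$. For real $|u|\le1$,

$$\sqrt{1+u^2}\,\exp(-u)\le\exp(-u)+\frac{u^2}2\exp(-u)\le1-u+3u^2.$$

Therefore

$$\widetilde\Psi\le(1+3V)\Psi-\alpha\sum_{i\in S}\Psi_i\xi_ig_i. \tag{4.4}$$

Since $|a_i|\le9\ell$, we have $|\hat y_i|\le Q^{-7}$ on $U\setminus S$. Lemmas 3.2 and 4.1, together with $\sqrt n\le Q/8$, give

$$\sum_{i\in S}\Psi_i\xi_ig_i\ge\Psi-\|tg\|\,\|\hat y_{U\setminus S}\|\ge\Psi-Q\sqrt n\,Q^{-7}\ge\Psi-\frac18Q^{-5}.$$

Substituting in (4.4) proves (4.3).

Finally, $\alpha\ge1/(36n)\ge Q^{-2}$, so $Q^{-8}\le\frac\alpha8Q^{-5}$. The two additive terms in (4.2) and (4.3) thus total at most $\frac\alpha4Q^{-5}<\frac\alpha2\Psi$. □

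**Proposition 4.1.** *Procedure 1 solves $O(k^2\ell)$ Newton systems. If $k\ge|S|$, it returns an accepted sign vector.*

**Proof:** An iteration solves three Newton systems, which gives the count.

If $\Psi\le Q^{-5}$ after some iteration, then (3.2) and $t\ge e$ give

$$\omega(\operatorname{sgn}a)\le\Psi+\sqrt n\,Q^{-16}\le Q^{-4}.$$

By Lemma 3.5 the procedure then returns.

Suppose that it never returns. Initially $Q^{-1}<\Psi\le\sqrt n$, by (4.1). So $\Psi>Q^{-5}$ at the start and after each of the $J=\lceil\ell/\alpha^2\rceil$ iterations. By Lemma 4.1, the values of $V$ sum to at most $3|S|\ell\le3k\ell$. Lemma 4.2 now shows that at the end

$$\log\Psi\le\frac12\log n-\frac{\alpha J}2+12k\ell\le\frac\ell2-18k\ell+12k\ell<-5\ell.$$

This contradicts $\Psi>Q^{-5}$. □

### 4.3. Path following and the block procedure

We use two published results.

**Fact A** (Kojima, Mizuno and Yoshise [9]). *Consider an LCP of order $m$ whose matrix is positive semidefinite, not necessarily symmetric. Let $(x,s)$ be strictly feasible with $\|xs-\mu e\|\le0.1\mu$, where $\mu=x^Ts/m$. Started at this point, the short-step path-following method stays strictly feasible and multiplies $x^Ts$ by at most $1-c_0/\sqrt m$ in each Newton step. Here $c_0>0$ is an absolute constant.*

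**Fact B** (Lieder [10]). *Let $\Phi$ be nonexpansive on a Euclidean space and have a fixed point $\bar u$. The Halpern iteration $u^0=0$, $u^{m+1}=\frac{m+1}{m+2}\Phi(u^m)$ satisfies $\|u^m-\Phi(u^m)\|\le2\|\bar u\|/(m+1)$.*

The artificial variable in the next proof is the standard device from [9].

**Lemma 4.3.** *An accepted sign vector can be computed with $O(\sqrt n\,\ell)$ Newton systems, whatever the size of $S$.*

**Proof:** Let $m=|U|$ and drop the subscript $U$. By Corollary 2.1, $\mathscr F$ is parametrized by $x\in\mathbb R^U$, with $s=Mx+q$ for some $M$ and $q$. By (2.1), $M$ is positive definite and $\|M\|\le2/\gamma$. Consider the monotone LCP of order $m+1$ defined by

$$s=Mx+q+x_0e,\qquad s_0=m+1-e^Tx.$$

Since $0\le x^*\le e$, the pair $(x,x_0)=(x^*,0)$ solves it.

Start from $x=e$ and $x_0=Q^3$. Then $s_0=1$, and

$$\|s-Q^3e\|=\|M(e-x^*)+s^*\|\le\frac{2\sqrt n}\gamma+1\le Q.$$

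So the point is strictly feasible, and its vector of complementarity products lies within $Q\le Q^3/64$ of $Q^3e$. It satisfies the hypothesis of Fact A, and its gap is at most $Q^4$. After $O(\sqrt n\,\ell)$ steps the gap is at most $Q^{-9}$.

By nonnegativity and the complementarity of the solution, the gap is at least

$$(x-x^*)^T(s-s^*)+x_0(s_0-s_0^*)=(x-x^*)^TM(x-x^*).$$

By (2.1), the point of $\mathscr F$ with parameter $x$ therefore satisfies

$$\|y-y^*\|^2\le2\|\Delta\|^2\le\frac4\gamma Q^{-9}\le Q^{-8}.$$

For $\tau=\operatorname{sgn}y_U$ we get $\omega(\tau)\le\|y-y^*\|\le Q^{-4}$, so $\tau$ is accepted.

The matrix $M$ need not be formed. The initial vector $Me+q$ comes from one application of Corollary 2.1. In each step, the equations indexed by $U$ determine the direction as an affine function of the scalar $\Delta x_0$. This function is obtained from at most three applications of Corollary 2.1, and the remaining scalar equation determines $\Delta x_0$. □

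**Lemma 4.4.** *Suppose $\|\hat y\|\le\rho$ at the start of a pass of Procedure 2. If $\tau_i\hat y_i<0$, then $|\hat y_i|\le\rho/(32\sqrt k)$.*

**Proof:** Fix $i$ and write $\psi=\psi^i$ and $\Phi=\Phi^i$. Put

$$B(u)=\max\{|u_i|,\beta\}\,|\hat y_i|-u_i\hat y_i\ \ge0.$$

For $j\ne i$ we have $(|u_j|-|\hat y_j|)^2\le(u_j-\hat y_j)^2$. Expanding the $i$-th term gives

$$\big\|\psi(u)-|\hat y|\big\|^2\le\|u-\hat y\|^2+\beta^2-2B(u).$$

Let $u$ satisfy $\|u-\Phi(u)\|\le\lambda\rho$. By (3.3),

$$\|u-\hat y\|\le\lambda\rho+\big\|(1-\lambda)\psi(u)-|\hat y|\big\|\le(1-\lambda)\big\|\psi(u)-|\hat y|\big\|+\lambda\cdot2\rho.$$

Squaring, using convexity of the square and inserting the previous inequality, we obtain

$$\lambda\|u-\hat y\|^2+2(1-\lambda)B(u)\le\beta^2+4\lambda\rho^2=2\beta^2=8\lambda\rho^2. \tag{4.5}$$

By Lemma 3.1, $\Phi$ is a contraction with factor $1-\lambda$. Its fixed point $\bar u$ satisfies (4.5), so $\|\bar u\|\le(1+\sqrt8)\rho\le4\rho$. By Fact B, the iterate $u$ reached after $8/\lambda$ steps has $\|u-\Phi(u)\|\le\lambda\rho$. Thus (4.5) holds for this iterate too.

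If $\tau_i\hat y_i<0$, then $u_i\hat y_i\le0$ and $B(u)\ge\beta|\hat y_i|$. Hence

$$|\hat y_i|\le\frac\beta{1-\lambda}\le2\beta=\frac\rho{32\sqrt k}.\qquad\square$$

**Proposition 4.2.** *Procedure 2 solves $O(k\ell)$ block Newton systems. If $k\ge|S|$, it returns an accepted sign vector.*

**Proof:** There are $O(\ell)$ passes of $8/\lambda=O(k)$ steps each. We show by induction that $\|\hat y\|\le\rho$. This holds initially.

Consider the pass with $\rho=2^{-j}$, where $2^j<Q^4$. Each earlier pass multiplied each entry of $\hat y$ by at most $4$. Therefore

$$\|\hat y_{U\setminus S}\|\le4^j\sqrt n\,Q^{-16}=8^j\sqrt n\,Q^{-16}\rho\le\sqrt n\,Q^{-4}\rho\le\frac\rho{32}.$$

By Lemma 4.4, the entries in $S$ with $\tau_i\hat y_i<0$ have joint norm at most $\rho/32$. So all entries with a wrong sign together have norm at most $\rho/16$. The update multiplies these entries by $4$ and divides the others by $4$. The new norm is at most $\rho/4+\rho/4=\rho/2$, which completes the induction.

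At the end $\|\hat y\|\le Q^{-4}$. By (3.2) and Lemma 3.5, $\operatorname{sgn}a$ is accepted. □

### 4.4. Complexity analysis

We now drop the normalization $R=1$. Let $R_j$ and $S_j$ belong to stage $j$, and define

$$K=\#\{i:\ |y_i^*|>\varepsilon\,Q^{-17}\|y^*\|\}. \tag{4.6}$$

Then $1\le K\le n$. For $\varepsilon=0$, $K$ is the number of nonzero entries of $y^*$.

**Lemma 4.5.** *In both algorithms, $R_{j+1}\le R_j/Q$, $\ |S_j|\le K$ and $\sum_j|S_j|\le16K$. If $\varepsilon>0$, there are at most $2+\ell^{-1}\log\frac1\varepsilon$ stages.*

**Proof:** An index that stays in $U$ after stage $j$ has $|y_i^*|\le2\delta(\tau)\le2Q^{-2}R_j$, by Lemma 3.3. Lemma 3.4 gives

$$R_{j+1}\le\frac{8\sqrt n}\gamma\,Q^{-2}R_j\le\frac{R_j}Q.$$

If stage $j$ is carried out, then

$$R_j>\frac{\varepsilon\gamma R_1}4\ge\frac{\varepsilon R_1}Q\ge\frac{\varepsilon\|y^*\|}Q.$$

Together with $R_j\le Q^{1-j}R_1$, this bounds the number of stages when $\varepsilon>0$. It also shows that every index of $S_j$ is counted in (4.6).

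Finally, $i\in S_j$ implies $|y_i^*|\le R_j<Q^{16}|y_i^*|$. Since $R_j$ falls by a factor of at least $Q$ per stage, this holds for at most $16$ values of $j$. □

**Theorem 4.1.** *Let Assumption 1 hold, let $b\ne0$ and $\varepsilon\in[0,1)$, and define $K$ by (4.6). Algorithm 1 returns $y$ with $\|y-y^*\|\le\varepsilon\|y^*\|$ after*

$$O\Big(\min\Big\{\sqrt n\,\log\frac n{\gamma\varepsilon},\ \ K^2\log\frac n\gamma,\ \ K\,n^{1/4}\log\frac n\gamma\Big\}\Big)$$

*Newton systems, each with one right-hand side. The first term is infinite for $\varepsilon=0$, and the implied constant is absolute. In particular, $y^*$ is found exactly after $O(n^{5/4}\log\frac n\gamma)$ Newton systems.*

**Proof:** Every $S_j$ is nonempty, so Lemma 4.5 shows that the algorithm stops. By Lemmas 3.3 and 3.4, its output satisfies

$$\|y-y^*\|\le R\le\varepsilon\gamma R_1/4\le\varepsilon\|y^*\|.$$

The runs of Procedure 1 with $k\le n^{1/4}$ cost $O(\sqrt n\,\ell)$ systems in total, and so does step 3. Thus every stage costs $O(\sqrt n\,\ell)$. Multiplying by the number of stages gives the first bound.

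If $|S_j|\le n^{1/4}/2$, some power of two $k$ satisfies $|S_j|\le k<2|S_j|\le n^{1/4}$. By Proposition 4.1, step 2 succeeds at this $k$ or earlier, at cost $O(|S_j|^2\ell)$. If $|S_j|>n^{1/4}/2$, then $\sqrt n<4|S_j|^2$. In either case the stage costs $O(\ell\min\{|S_j|^2,\sqrt n\})$. By Lemma 4.5,

$$\sum_j\min\{|S_j|^2,\sqrt n\}\le\min\{K,n^{1/4}\}\sum_j|S_j|\le16K\min\{K,n^{1/4}\}.$$

This gives the other two bounds. □

**Theorem 4.2.** *Under the hypotheses of Theorem 4.1, Algorithm 2 returns $y$ with $\|y-y^*\|\le\varepsilon\|y^*\|$ after*

$$O\Big(\min\Big\{\sqrt n\,\log\frac n{\gamma\varepsilon},\ \ K\log\frac n\gamma\Big\}\Big)$$

*block Newton systems. In particular, $y^*$ is found exactly after $O(n\log\frac n\gamma)$ block Newton systems.*

**Proof:** Termination and accuracy follow as before. By Proposition 4.2, Lemma 4.3 and the same doubling argument, stage $j$ costs $O(\ell\min\{|S_j|,\sqrt n\})$ block systems. Now apply Lemma 4.5. □

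**Remark 4.1.** Neither algorithm needs to know $K$. Between two consecutive systems, Algorithm 1 performs $O(n)$ scalar operations and Algorithm 2 performs $O(n^2)$. The theorems bound the number of successive linear systems, which is the measure used in [3]. We make no claim about bit complexity, or about total arithmetic compared with methods that update their factorizations.

## 5. Examples

The following comparisons concern proved bounds. No numerical experiments are reported.

**Problem 1.** Let $A$ and $b$ have integer entries of absolute value $n^{O(1)}$, and let $\sigma\ge1+n^{-O(1)}$, so that $\ell=O(\log n)$. By Cramer's rule and Hadamard's inequality, the nonzero entries of $y^*$ have absolute value at least $n^{-O(n)}$. Entries of this order do occur. For example, the cyclic system

$$ny_{i+1}-|y_i|=b_i,\qquad y_{n+1}=y_1,\qquad b=(0,\dots,0,1)^T,$$

has $y_n^*=n^{1-n}y_1^*$. So rounding an approximate solution on this class calls for $\log\frac1\varepsilon=\Theta(n\log n)$ in the worst case. Table 1 lists the resulting guarantees.

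| Method | Systems for the exact solution |
|---|---|
| Large updates [3] | $O(n^{3/2}\log^2n)$ |
| Small updates [3], or the methods of [2, 9] | $O(n^{3/2}\log n)$ |
| Algorithm 1 | $O(n^{5/4}\log n)$ |
| Algorithm 2 (block systems) | $O(n\log n)$ |

Table 1: Worst-case bounds for Problem 1.

**Problem 2.** Consider minimizing $\frac12x^THx+q^Tx$ over $x\ge0$, where $H$ is symmetric with eigenvalues in $[1,\kappa]$. Put

$$A=(2H+I)(2H-I)^{-1},\qquad b=2(A-I)q.$$

The equation $A(s-x)-(s+x)=b$ is equivalent to $s=2(Hx+q)$, so the minimizer is $x^*=\max(-y^*,0)$. Here $\sigma\ge\frac{2\kappa+1}{2\kappa-1}$, and Assumption 1 holds with $\gamma=1/(2\kappa)$. For every real $q$, Algorithm 1 finds the exact minimizer with $O(n^{5/4}\log(2n\kappa))$ Newton systems.

## 6. Conclusion

For absolute value equations whose singular values exceed $1$, the number of Newton systems can be capped at $O(n^{5/4}\log\frac n\gamma)$, independently of the accuracy and of $b$. With block systems the cap is $O(n\log\frac n\gamma)$. Both bounds come from procedures whose cost depends on the number of significant entries of the solution and only logarithmically on the dimension. It remains open whether the factor $k^2$ in Proposition 4.1 can be reduced to $k$ with single right-hand sides. That would give the bound $O(n\log\frac n\gamma)$ without block systems.
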